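# Positive Interpolatory Cubature with Polynomially Bounded Lebesgue Constants on Lipschitz Regions and Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $D$ be a compact Lipschitz region or a sphere, and let $n$ be the dimension of the space of polynomials of degree at most $k$ on $D$. We prove that for every $k\ge2$ there are $n$ interpolation nodes in $D$ whose Lebesgue constant is at most $k^A$ and whose cubature weights, for normalized volume or surface measure, are all at least $k^{-2A}$. The exponent $A$ depends only on $D$. The result extends to regions with polynomial cusps and, on regions, to measures with a polynomial lower bound on balls.

The nodes solve a linear program with random points and costs. With high probability, Wilhelmsen's nearest point algorithm, run in exact arithmetic with one extra coordinate, finds them in polynomially many steps.

## 1. Introduction

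Let $\mu$ be a probability measure on a compact set $D$ in Euclidean space, and write $Lf=\int f\,d\mu$ and $\|f\|=\max_D|f|$. Let $\Pi_k$ be the space of polynomials of total degree at most $k$ on $D$, and let $n=\dim\Pi_k$. There are two classical ways of choosing nodes for this space.

A. Tchakaloff's theorem [19] provides at most $n$ nodes $x_i\in D$ and weights $\lambda_i>0$ such that

$$Lf=\sum_i\lambda_if(x_i),\qquad f\in\Pi_k. \tag{1}$$

B. Maximizing the Vandermonde determinant provides $n$ Fekete points. Their Lagrange polynomials satisfy $\|\ell_i\|=1$, so the Lebesgue constant $\Lambda=\|\sum_i|\ell_i|\,\|$ is at most $n$.

The first choice gives no control of interpolation, and the second gives no control of the signs of the weights $L\ell_i$. On an interval, the Gauss nodes serve both purposes. Our question is whether one set of $n$ nodes can serve both in several variables.

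The question is suggested by Wilhelmsen [23], who computes formulas (1) by projecting onto polyhedral cones. He warns that the linear systems involved may be ill-conditioned, and he publishes only the nodes, leaving the weights to be recovered from them. But Tchakaloff's theorem does not say that any positive formula has a well-conditioned system of moment equations.

Call a formula (1) **$K$-stable** if it has exactly $n$ nodes, its weights are positive, and

$$\|f\|\le K\|f\|_\lambda\quad\text{for all }f\in\Pi_k,\qquad\text{where }\ \|f\|_\lambda^2=\sum_i\lambda_if(x_i)^2. \tag{2}$$

The nodes are then unisolvent. Since $\sum\lambda_i=1$, we also have

$$\Lambda\le K,\qquad 1\le\|\ell_i\|\le K\lambda_i^{1/2},\qquad \lambda_i\ge K^{-2}. \tag{3}$$

Our main result, Theorem 3, is that *$k^A$-stable formulas exist for all $k\ge 2$*, with $A$ independent of $k$. It holds on spheres with surface measure. It also holds in $\mathbb R^d$ whenever $D$ satisfies a Markov inequality and $D$ and $\mu$ satisfy a polynomial thickness condition. This includes volume on convex bodies, on Lipschitz regions, and on compact semialgebraic sets that are the closure of their interior.

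The exponent obtained is large and grows with $d$. We do not reach the bound $\Lambda\le n$, and we do not decide whether Fekete points themselves have positive weights.

Section 2 reviews earlier work and fixes the hypotheses. The construction is explained in Section 3 and analyzed in Section 4. Section 5 applies it to polynomials, and Section 6 treats its computation.

## 2. Background and Preliminaries

Davis [7] showed that the nodes in (1) can be taken from any dense sequence. Wilson [24] computed them by linear programming, and Wilhelmsen [22] estimated how fine a grid suffices on a convex set. Ryu and Boyd [16] studied the choice of costs in the linear program.

Bělík, Narayan and Turnage [1] give a general randomized construction followed by Carathéodory reduction. Their conditioning results concern sums of absolute weights, not interpolation at the final nodes. Potter's survey [14] notes the importance of nodes that also serve for collocation, as in mass lumping, and leaves that issue aside.

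Positivity does not imply stable interpolation. Even on an interval, the nodes of positive interpolatory rules need not have the arcsine distribution [3]. Inequalities like (2) are known if one requires precision $2k$ and allows about $2^dn$ nodes [13]. Well-conditioned formulas with $n$ nodes are known if negative weights are allowed [9].

With $n$ nodes and positive weights there are special multivariate examples, such as the Padua points for the Chebyshev weight on the square [5]. There is also numerical evidence, due to Sloan and Womersley [17] on the sphere and to Vioreanu and Rokhlin [20] on planar convex regions. We know of no earlier proof of even a subexponential bound on $\Lambda$ for positive $n$-point formulas for area on the disc, the triangle or the sphere. On $\mathbb S^d$, $d\ge2$, some power of $k$ is unavoidable, since every projection onto $\Pi_k$ has norm at least $c_dk^{(d-1)/2}$ (see [15]).

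Let $D\subset\mathbb R^d$. We call $(D,\mu)$ **admissible** if there are constants $0<c\le1$ and $m\ge1$ with the following properties.

(H1) $|\nabla f(x)|\le c^{-1}k^m\|f\|$ for all $k\ge1$, $f\in\Pi_k$ and $x\in D$.

(H2) For $x\in D$ and $0<r\le1$, the set $\{y\in D:|y-x|\le r\}$ contains a closed ball of radius $cr^m$ and has $\mu$-measure at least $cr^m$.

Condition (H1) was proved for convex bodies in [21]. Pawłucki and Pleśniak [12] proved it for uniformly polynomially cuspidal sets, whose definition also supplies the balls in (H2). This class contains the compact Lipschitz regions and, by [12], the compact subanalytic sets that are the closure of their interior. On such a set, any density bounded below by a positive multiple of a power of the distance to the boundary gives an admissible measure.

We shall use one result from complex analysis. It is the case of a single point in Ohsawa's form [11] of the Ohsawa–Takegoshi extension theorem.

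**THEOREM 1 (OHSAWA).** *Let $\psi$ be plurisubharmonic on $\mathbb C^d$, with $\psi(\xi)=0$. There is an entire function $F$ with $F(\xi)=1$ and*

$$\int_{\mathbb C^d}|F(\zeta)|^2e^{-\psi(\zeta)}(1+|\zeta-\xi|^2)^{-d-1/4}\,dV(\zeta)\le C_d,$$

*where $C_d$ depends only on $d$.*

Regions and spheres will be treated together, in the following setting. Let $\Phi$ be an $n$-dimensional space of continuous real functions on $D$ that contains the constants. Formulas (1) and $K$-stability are defined with $\Phi$ in place of $\Pi_k$. For a basis $\varphi_1,\dots,\varphi_n$, put

$$e(x)=(\varphi_1(x),\dots,\varphi_n(x)),\qquad M=(L\varphi_1,\dots,L\varphi_n).$$

We are given a finite family $\mathcal X$ of linear operators $\Phi\to\Phi$, which will be derivatives in the applications. We are also given maps $\gamma_1,\dots,\gamma_N$ of the cube $U=[0,1]^d$ into $D$, whose images we call *cells*. Finally, $R\ge1$ is an integer and $B\ge\max\{N,\,100(d+R)\}$. The following are assumed for all $f\in\Phi$ and $X\in\mathcal X$.

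*Property* P1. $\|Xf\|\le B\|f\|$.

*Property* P2. Each $f\circ\gamma_j$ is real analytic on $U$, and vanishes identically only if $f=0$. Its gradient and Hessian have norm at most $B\|f\|$, and

$$|(Xf)(\gamma_j(u))|\le B\,|\nabla(f\circ\gamma_j)(u)|,\qquad u\in U.$$

*Property* P3. If $Lf\ge0$, then $\|f\|\le B\max_jf(x_j)$ for every choice of one point $x_j$ in each cell.

*Property* P4. For every formula (1) with nonnegative weights and finitely many nodes in $D$,

$$\|f\|\le B\max_Y\|Yf\|_\lambda,$$

where $Y$ runs over the products of at most $R$ operators from $\mathcal X$, including the identity.

These properties persist when $B$ is increased. In Section 5 we verify them for $\Pi_k$, with $R$ fixed and $B$ a power of $k$.

## 3. Description of the Construction

We place a random point in each cell, give it a random cost, and take the cheapest nonnegative formula on these points. Almost surely it has exactly $n$ nodes. The difficulty is to bound its conditioning. Estimates from smoothed analysis [18] do not apply directly, because $M$ may not be perturbed and each column $e(x_j)$ has only $d$ random parameters.

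The argument has two parts. In the first, we replace each point and its cost by a narrow paraboloid, as in the contact map of the Alexandrov–Bakelman–Pucci method. This change of variables nearly preserves volume. When one paraboloid is raised, the nodes slide, and the corresponding weight $\lambda_i$ falls at a rate comparable to $\sum_j\lambda_j|\nabla\ell_i(x_j)|^2$. A weight can fall by at most 1, so this rate is bounded on average. The outcome is a Markov inequality *at the nodes*: a polynomial that is small there has small derivatives there.

Since derivatives of polynomials are polynomials, this inequality can be iterated. A polynomial that is small at the nodes must therefore nearly vanish there to high order. The second part of the argument, Property P4, shows that such a polynomial is small everywhere. This part uses positivity and exactness, but no randomness.

## 4. The Construction

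Assume P1–P4.

*Step* 1. Choose $u_1,\dots,u_N\in(0,1)^d$ and $h_1,\dots,h_N\in(0,1)$ independently and uniformly. Put $x_j=\gamma_j(u_j)$.

*Step* 2. Solve the linear program

$$\text{minimize }\sum_jh_j\lambda_j\quad\text{subject to}\quad\sum_j\lambda_je(x_j)=M,\quad\lambda_j\ge0. \tag{4}$$

*Step* 3. Keep the points whose indices lie in $S=\{j:\lambda_j>0\}$.

Call the data $(u,h)$ *regular* if there are a feasible $\lambda$ and a function $p\in\Phi$ such that the support $S$ of $\lambda$ indexes $n$ unisolvent points, and the slacks

$$s_j=h_j-p(x_j)$$

vanish for $j\in S$ and are positive for $j\notin S$. Any feasible $\lambda'$ then has cost $Lp+\sum s_j\lambda'_j$. Hence $\lambda$ is the only solution of (4), and $S$ and $p$ are determined by the data. The set $G$ of regular data is open. On it, $S$ is locally constant and $\lambda$ and $p$ are smooth.

**LEMMA 1.** *The data are almost surely regular, and $\|p\|\le B$ on $G$. For $\sigma>0$, the probability that $s_j\le\sigma$ for some $j\notin S$ is at most $N\sigma$.*

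*Proof.* By P3, no $f$ satisfies both $Lf>0$ and $f(x_j)\le0$ for all $j$. Farkas' lemma shows that (4) is feasible. The feasible set is bounded, since $\sum\lambda_j=1$. Applying P3 to $\pm f$ also shows that only $f=0$ vanishes at all the $x_j$, so $n\le N$.

By P2, the vectors $e(x)$ from any one cell span $\mathbb R^n$. Since $M\ne0$, the determinants

$$\det\big(e(x_{j_1}),\dots,e(x_{j_n})\big),\qquad\det\big(M,e(x_{j_2}),\dots,e(x_{j_n})\big),$$

with distinct indices, are nonzero analytic functions of $u$. For almost every $u$ none of them vanishes. An optimal vertex of (4) then has exactly $n$ positive entries, at unisolvent points. Duality gives $p$ with $s_j\ge0$ for all $j$ and $s_j=0$ on $S$. For almost every $h$, no function in $\Phi$ interpolates $n+1$ of the values $h_j$. Thus the data are almost surely regular.

On $G$ we have $Lp=\sum\lambda_jh_j\ge0$ and $p(x_j)\le1$, so P3 gives $\|p\|\le B$.

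The last assertion follows by the argument of the isolation lemma [10]. Fix all the data except $h_j$. All values of $h_j$ that give regular data with $j\notin S$ give the same $\lambda$, namely the unique minimizer subject to $\lambda_j=0$. They therefore give the same $p$, and those with $s_j\le\sigma$ lie in an interval of length $\sigma$. Now sum over $j$. ∎

Write $\nabla_jf$ and $\nabla_j^2f$ for the gradient and Hessian of $f\circ\gamma_j$ at $u_j$. Put $t=B^{-6}$, and define $\Psi(u,h)=(z,g)$ on $G$ by

$$z_j=u_j-t\nabla_jp,\qquad g_j=h_j-\tfrac t2|\nabla_jp|^2,\qquad j=1,\dots,N. \tag{5}$$

By P2 and Lemma 1, the gradient and Hessian of $p\circ\gamma_j$ are bounded by $B^2$. Hence $\Psi$ changes each coordinate by at most $B^{-2}$. Moreover, the function

$$v\longmapsto p(\gamma_j(v))-\frac{|v-z_j|^2}{2t}$$

is strictly concave on $U$, and its gradient vanishes at $u_j$. Its value there is $g_j-s_j$. Therefore

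$$p(\gamma_j(v))-\frac{|v-z_j|^2}{2t}\le g_j-s_j\quad(v\in U),\qquad\text{with equality exactly at }v=u_j. \tag{6}$$

**LEMMA 2.** *The map $\Psi$ is injective. If two regular data sets have images $(z,g)$ and $(z,g')$ and weights $\lambda$ and $\lambda'$, then*

$$\sum_j(\lambda_j-\lambda'_j)(g_j-g'_j)\le0. \tag{7}$$

*Proof.* Use primes for the second data set. For $j\in S'$, take $v=u'_j$ in (6) and subtract the equality case of (6) for the primed data. This gives

$$(p-p')(x'_j)\le g_j-g'_j,\qquad j\in S'. \tag{8}$$

The primed formula is exact, so $L(p-p')\le\sum\lambda'_j(g_j-g'_j)$. By symmetry, $L(p'-p)\le\sum\lambda_j(g'_j-g_j)$. Adding gives (7).

Suppose now that $g=g'$. The same two inequalities give $L(p-p')=0$. By (8) and the positivity of the weights, $p-p'$ vanishes at the unisolvent points $x'_j$, $j\in S'$. Thus $p=p'$. The uniqueness of the maximizer in (6) gives $u=u'$, and then (5) gives $h=h'$. ∎

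For $i\in S$, let $\ell_i\in\Phi$ be the Lagrange function of $x_i$ among the nodes indexed by $S$, and put

$$W_i=\sum_{j\in S}\lambda_j|\nabla_j\ell_i|^2.$$

For $i\notin S$, put $W_i=0$.

**LEMMA 3.** *The map $\Psi$ is a diffeomorphism of $G$ onto an open set, with Jacobian*

$$J=\prod_{j=1}^N\det(I-t\nabla_j^2p)\ge0.99.$$

*In the coordinates $(z,g)$,*

$$-\frac{\partial\lambda_i}{\partial g_i}\ge\frac t2\,W_i. \tag{9}$$

*Proof.* Work near a point of $G$, so that $S$ is fixed. Let $s=(s_j)_{j\notin S}$, and let $V$ be the matrix with rows $e(x_j)$, $j\in S$. We compute three Jacobians.

Since $h_j=p(x_j)+s_j$, the map $(u,p,s)\mapsto(u,h)$ has Jacobian $\pm\det V\ne0$.

The map $(u,p,s)\mapsto(z,p,s)$ has Jacobian $J$, and $J\ge(1-B^{-4})^{dN}\ge0.99$. So $(z,p,s)$ are local coordinates.

In these coordinates, (6) gives

$$g_j=s_j+p(\gamma_j(u_j))-\frac{|u_j-z_j|^2}{2t},$$

where $u_j=u_j(z_j,p)$ is a critical point of the right side. The derivative of $g_j$ with respect to $p$ in a direction $f$ is therefore $f(x_j)$. It follows that $(z,p,s)\mapsto(z,g)$ has the same Jacobian $\pm\det V$ as the first map.

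The two determinants cancel, so $\Psi$ has Jacobian $J$. Together with Lemma 2, this proves the first assertion.

If $i\notin S$, both sides of (9) vanish. Let $i\in S$, and denote $\partial/\partial g_i$ by a dot. The preceding calculation gives $\dot p(x_j)=\delta_{ij}$ for $j\in S$, so $\dot p=\ell_i$. Differentiating the first equation in (5), we obtain

$$\dot u_j=t(I-t\nabla_j^2p)^{-1}\nabla_j\ell_i.$$

Now differentiate $\sum_{j\in S}\lambda_jf(x_j)=Lf$ with $f$ fixed, and then put $f=\ell_i$. The result is

$$-\dot\lambda_i=t\sum_{j\in S}\lambda_j\big\langle\nabla_j\ell_i,\,(I-t\nabla_j^2p)^{-1}\nabla_j\ell_i\big\rangle\ge\frac t2\,W_i.\qquad∎$$

**LEMMA 4.** *For every $\varepsilon>0$,*

$$\mathbb E\sum_{i\in S}\frac{W_i}{\lambda_i+\varepsilon}\le3B^7\log(1+1/\varepsilon).$$

*Proof.* Fix $i\in\{1,\dots,N\}$. By Lemmas 1 and 3,

$$\mathbb E\,\frac{W_i}{\lambda_i+\varepsilon}\le\frac{2}{0.99\,t}\int_{\Psi(G)}-\frac{\partial}{\partial g_i}\log(\lambda_i+\varepsilon)\,dz\,dg.$$

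A line in the $g_i$ direction meets $\Psi(G)$ in a union of open intervals. By (7), $\lambda_i$ is nonincreasing on this entire union, including across the gaps. Since $0\le\lambda_i\le1$, the integral along the line is at most $\log(1+1/\varepsilon)$.

The remaining coordinates range over a set of volume at most $(1+2B^{-2})^{(d+1)N}\le e^{1/50}$. The expectation is thus at most $3B^6\log(1+1/\varepsilon)$. Sum over $i$ and use $N\le B$. ∎

These lemmas lead to the general result.

**THEOREM 2.** *Assume* P1–P4, *and let $0<\delta<1$. With probability at least $1-\delta$, Steps 1–3 produce a $K$-stable formula with $K=(B/\delta)^{8R}$.*

*Proof.* Put $Z=B/\delta$ and $\varepsilon=Z^{-18R}$. Then $3\log(1+1/\varepsilon)\le57RZ\le BZ$. By Lemma 4, with probability at least $1-\delta$ the data are regular and

$$\sum_{i\in S}\frac{W_i}{\lambda_i+\varepsilon}\le\frac{B^8Z}{\delta}\le Z^9.$$

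Assume this, and let $f\in\Phi$ and $X\in\mathcal X$. Since $f=\sum_{i\in S}f(x_i)\ell_i$, Property P2 and the Cauchy–Schwarz inequality give

$$\|Xf\|_\lambda\le B\sum_{i\in S}|f(x_i)|W_i^{1/2}\le BZ^{9/2}\Big(\sum_{i\in S}(\lambda_i+\varepsilon)f(x_i)^2\Big)^{1/2}.$$

Hence

$$\|Xf\|_\lambda\le Z^6\big(\|f\|_\lambda+\sqrt{n\varepsilon}\,\|f\|\big).$$

The operators map $\Phi$ into itself, so this inequality can be iterated. Using P1 and $B\le Z^6$, induction on $r$ shows that a product $Y$ of $r$ operators satisfies

$$\|Yf\|_\lambda\le Z^{6r}\big(\|f\|_\lambda+r\sqrt{n\varepsilon}\,\|f\|\big).$$

Property P4 now yields

$$\|f\|\le BZ^{6R}\|f\|_\lambda+BZ^{6R}R\sqrt{n\varepsilon}\,\|f\|.$$

Since $n\le B\le Z$, the last coefficient is at most $RZ^{3/2-3R}\le1/2$. Therefore $\|f\|\le2BZ^{6R}\|f\|_\lambda\le Z^{8R}\|f\|_\lambda$. ∎

## 5. The Positive Interpolatory Cubature Problem

We now take $\Phi=\Pi_k$, $k\ge2$. A quantity is called *polynomially bounded* if it is at most a power of $k$ whose exponent depends only on $D$ and $\mu$.

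**LEMMA 5.** *Let $(D,\mu)$ be admissible, and let $\mathcal X=\{\partial_1,\dots,\partial_d\}$. There are cells for which* P1–P3 *hold with $N$ and $B$ polynomially bounded.*

*Proof.* Put $\kappa=c^{-1}k^m$. By (H1), derivatives of $f$ of order $l$ in unit directions are bounded on $D$ by $\kappa^l\|f\|$. This gives P1. It also gives

$$|f(x)-f(y)|\le2\kappa|x-y|\,\|f\|,\qquad x,y\in D. \tag{10}$$

Indeed, (10) follows from the Taylor series when $\kappa|x-y|\le1$, and is trivial otherwise.

Thus $|f|\ge\|f\|/2$ on the part of $D$ within distance $1/(4\kappa)$ of a maximum point of $|f|$. By (H2),

$$\|f\|\le b\int|f|\,d\mu,\qquad b=2(4\kappa)^m/c. \tag{11}$$

Put $r=1/(8b\kappa)$ and $\rho=cr^m/\sqrt d$. Take as cells the closed cubes of the grid $\rho\mathbb Z^d$ that lie in $D$, parametrized by dilation and translation. Then $N\le\rho^{-d}\operatorname{vol}D$, and P2 holds for $B\ge\max\{\kappa^2,1/\rho\}$.

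If $Lf\ge0$, then $\max_Df\ge\frac12\int|f|\,d\mu\ge\|f\|/(2b)$. By (10), $f\ge\|f\|/(4b)$ on the part of $D$ within distance $r$ of a maximum point of $f$. By (H2), this set contains a whole cell. Hence P3 holds for $B\ge4b$. ∎

For P4 we need a nonnegative polynomial of degree at most $k$ that is small wherever $f$ nearly vanishes to high order. Producing such polynomials by weighted $L^2$ estimates is an idea of Bombieri [4]. We use it in the manner of Demailly's approximation theorem [8].

**LEMMA 6.** *In the setting of Lemma 5,* P4 *holds with $R=2d$ and $B$ polynomially bounded.*

*Proof.* Normalize so that $\|f\|=|f(\xi)|=1$ with $\xi\in D$. Apply Theorem 1 with $\psi=\log|f|$. The mean value inequality for $|F|^2$ gives, for all $x\in\mathbb C^d$ and $r>0$,

$$|F(x)|^2\le C'_d\,r^{-2d}\sup_{|\zeta-x|\le r}|f(\zeta)|\,(1+|\zeta-\xi|^2)^{d+1/4}. \tag{12}$$

Taking $r=|x|\to\infty$ shows that $|F(x)|^2=O(|x|^{k+1/2})$. Thus $F$ is a polynomial with $2\deg F\le k$. The restriction of $|F|^2$ to $\mathbb R^d$ is then a nonnegative member of $\Pi_k$ that equals 1 at $\xi$. By (11) and exactness,

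$$b^{-1}\le L|F|^2=\sum_j\lambda_j|F(x_j)|^2. \tag{13}$$

Suppose that $d\kappa r\le1$. For $x\in D$ and complex $\zeta$ with $|\zeta-x|\le r$, Taylor's formula gives

$$|f(\zeta)|\le\sum_{|\alpha|\le2d}\frac{r^{|\alpha|}}{\alpha!}|\partial^\alpha f(x)|+\sum_{l>2d}\frac{(d\kappa r)^l}{l!}.$$

The coefficients in the first sum total at most $e^{dr}\le3$. The second sum is at most $(d\kappa r)^{2d+1}$.

Put $H=\max_{|\alpha|\le2d}\|\partial^\alpha f\|_\lambda$. Since $\sum\lambda_j=1$, (12) and (13) give

$$b^{-1}\le C\big(3r^{-2d}H+(d\kappa)^{2d+1}r\big),$$

where $C\ge1$ depends only on $d$ and the diameter of $D$. Choose $r=1/\big(2Cb(d\kappa)^{2d+1}\big)$. Then $1\le6Cb\,r^{-2d}H$, and $6Cb\,r^{-2d}$ is polynomially bounded. ∎

**LEMMA 7.** *Let $D=\mathbb S^d\subset\mathbb R^{d+1}$ with normalized surface measure, and let $\mathcal X$ consist of the infinitesimal rotations in the coordinate planes. There are cells for which* P1–P4 *hold with $R$ depending only on $d$, and with $N$ and $B$ polynomially bounded.*

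*Proof.* Constants in this proof depend only on $d$. The operators preserve $\Pi_k$, and $\sum_X(Xf)^2$ is the squared length of the tangential gradient. On a great circle, $f$ is a trigonometric polynomial of degree at most $k$. Bernstein's inequality therefore gives P1, and (10) with $\kappa=k$. Inequality (11) follows with $b=Ck^d$.

Divide the faces of $[-1,1]^{d+1}$ into equal cubes of side $\rho$, and project these radially to obtain the cells. On each face, the projection is analytic and has bounded first and second derivatives, and its differential is bounded below. This gives P2 for $B\ge C(k^2+\rho^{-1})$. If $\rho$ is a sufficiently small constant multiple of $1/(bk)$, rounded so that $2/\rho$ is an integer, then P3 follows as in Lemma 5.

For P4, let $\|f\|=|f(\xi)|=1$, and let $\theta$ be the angular distance from $\xi$. Put $l=1+\lfloor(k-1)/(d+2)\rfloor$, and consider the Jackson kernel

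$$Q=\left(\frac{\sin(l\theta/2)}{l\sin(\theta/2)}\right)^{2d+4}.$$

Both $Q$ and $(1-\cos\theta)Q$ belong to $\Pi_k$. We have $0\le Q\le\min\{1,(\pi/(l\theta))^{2d+4}\}$, and $Q$ is bounded below for $\theta\le1/l$. Integration and exactness give

$$\sum_j\lambda_jQ(x_j)\ge c_1k^{-d},\qquad\sum_j\lambda_j\theta_j^2Q(x_j)\le Ck^{-d-2}.$$

For a sufficiently large $C_1$, the nodes with $\theta_j\le C_1/k$ therefore have total weight at least $c_1k^{-d}/2$.

Choose $R\ge1$ with $C_1^{R+1}/(R+1)!\le1/2$. At each of these nodes, expand $f$ to order $R$ along a great circle through $\xi$. By Bernstein's inequality, the remainder at $\xi$ is at most $1/2$. Differentiation along this circle is a fixed linear combination of the operators in $\mathcal X$, with coefficients of modulus at most 1. Hence $\sum_Y|Yf(x_j)|\ge c_2>0$, where the sum is over the products of at most $R$ operators.

Multiplying by $\lambda_j$ and summing gives $\max_Y\|Yf\|_\lambda\ge c_3k^{-d}$, which is P4. ∎

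We can now state the main result.

**THEOREM 3.** *Let $(D,\mu)$ be admissible, or let $D$ be a sphere with normalized surface measure. There is a constant $A=A(D,\mu)$ such that, for every $k\ge2$, there is a $k^A$-stable formula of precision $k$. Its $n=\dim\Pi_k$ nodes are unisolvent, and*

$$\Lambda\le k^A,\qquad\lambda_i\ge k^{-2A}\quad(i=1,\dots,n).$$

*In the admissible case the nodes are interior to $D$. Moreover, for $0<\delta<1$, Steps 1–3 with at most $k^A$ cells produce a $(k/\delta)^A$-stable formula with probability at least $1-\delta$.*

*Proof.* By Lemmas 5–7, Theorem 2 applies with $R$ fixed and $B$ a fixed power of $k$. This is the last assertion. For the first, take $\delta=1/2$, use $2k\le k^2$, and enlarge $A$. The displayed bounds follow from (3). In the admissible case, each node is interior to a cube contained in $D$. ∎

The first consequence strengthens the theorem of Davis in this setting. It applies to fine grids and to long initial segments of any dense sequence.

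**COROLLARY 1.** *Under the hypotheses of Theorem 3 there is a constant $A'$ with the following property. If $k\ge2$ and every point of $D$ is within $k^{-A'}$ of a point of $T\subset D$, then $T$ contains the nodes of a $3k^A$-stable formula of precision $k$.*

*Proof.* Start from a $K$-stable formula with $K=k^A$. By (10), if $A'$ is large enough there are points $y_i\in T$ with

$$|f(y_i)-f(x_i)|\le\frac{\|f\|}{4K^2},\qquad f\in\Pi_k.$$

Then (2) gives $\|f\|\le2K\big(\sum\lambda_if(y_i)^2\big)^{1/2}$. So the $y_i$ are unisolvent, and their Lagrange polynomials satisfy $\|\tilde\ell_i\|\le2K\lambda_i^{1/2}$. By exactness and (3),

$$|L\tilde\ell_i-\lambda_i|=\Big|\sum_j\lambda_j\big(\tilde\ell_i(x_j)-\tilde\ell_i(y_j)\big)\Big|\le\frac{\lambda_i^{1/2}}{2K}\le\frac{\lambda_i}2.$$

The new weights $L\tilde\ell_i$ are thus at least $\lambda_i/2$, and the new formula is $2\sqrt2\,K$-stable. ∎

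The second consequence is that the limiting distribution of the nodes does not depend on $\mu$.

**COROLLARY 2.** *For admissible $(D,\mu)$, the normalized counting measures of the nodes of any sequence of $k^A$-stable formulas converge weakly, as $k\to\infty$, to the pluripotential equilibrium measure of $D$.*

*Proof.* For $y_1,\dots,y_n\in D$, the ratio of the Vandermonde determinants at the $y_j$ and at the nodes has modulus

$$|\det(\ell_i(y_j))|\le\prod_j\sum_i|\ell_i(y_j)|\le k^{An}.$$

The nodes therefore maximize the modulus of the determinant to within a factor $e^{o(kn)}$. Berman, Boucksom and Witt Nyström [2] proved that every such sequence in a nonpluripolar compact set converges to the equilibrium measure. The set $D$ is nonpluripolar because it contains a real ball. ∎

## 6. Computation by the Nearest Point Algorithm

It remains to show that the algorithm of [23] finds these formulas. We assume exact arithmetic and that the moments of degree at most $k$ are given. No numerical experiments are reported.

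We recall the facts from [23] that we need. The algorithm seeks the nearest point to a vector $q$ in a finitely generated cone. Each iterate $y$ is the orthogonal projection of $q$ on the span of some independent generators, and is a positive combination of them. A *pass* adjoins a generator $a$ with $\langle q-y,a\rangle>0$ and moves toward the projection of $q$ on the enlarged span. Whenever a coefficient reaches zero, its generator is discarded, and the motion continues toward the projection on the smaller span. The next iterate is strictly nearer to $q$. We always choose $a$ to maximize $\langle q-y,a\rangle$.

Perform Step 1 of Section 4, and take $\varphi_1,\dots,\varphi_n$ orthonormal for the uniform probability measure on $x_1,\dots,x_N$. Then $|e(x_j)|^2\le N$, and the coefficient vector $\hat f$ of $f\in\Pi_k$ satisfies $|\hat f|\le\|f\|$. With $K=(B/\delta)^{8R}$ and $\eta=1/(2BK)$, define in $\mathbb R^{n+1}$

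$$a_j=(e(x_j),\,\eta h_j),\qquad q=(M,\,-\eta). \tag{14}$$

**THEOREM 4.** *Assume the hypotheses of Theorem 3, and let $k\ge2$ and $0<\delta<1/2$. With probability at least $1-2\delta$, the nearest point algorithm applied to (14) stops within $(k/\delta)^{A''}$ passes, where $A''=A''(D,\mu)$, and its final generators correspond to the nodes of a $K$-stable formula.*

*Proof.* Put $\sigma=\delta/N$. By Theorem 2 and Lemma 1, with probability at least $1-2\delta$ the data are regular, the solution of (4) is $K$-stable, and $s_j>\sigma$ for $j\notin S$. Assume this.

We first identify the nearest point. Let $w=(-\eta\hat p,1)$. Then $\langle a_j,w\rangle=\eta s_j\ge0$, and the $a_j$, $j\in S$, form a basis of $w^\perp$. Also $\langle q,w\rangle=-\eta(1+Lp)<0$, so $q$ is outside the cone. The projection of $q$ on $w^\perp$ is

$$q^*=q+\beta w,\qquad\beta=\frac{\eta(1+Lp)}{|w|^2}\in[\eta/2,\,2\eta].$$

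Write $q^*=\sum_{i\in S}\nu_i^*a_i$. Pairing the first $n$ coordinates with $\hat\ell_i$ gives $\nu_i^*=\lambda_i-\beta\eta\langle\hat p,\hat\ell_i\rangle$. By (3), $\|\ell_i\|\le K^2\lambda_i$, so

$$|\nu_i^*-\lambda_i|\le2\eta^2BK^2\lambda_i\le\lambda_i/2. \tag{15}$$

Thus $q^*$ lies in the cone. Since $w^\perp$ separates $q$ from the cone, $q^*$ is the nearest point.

Next we show that a good enough iterate is exact. For $y=\sum\nu_ja_j$ with $\nu_j\ge0$, put $\Delta=|q-y|^2-|q-q^*|^2$. Then

$$\Delta=|y-q^*|^2+2\beta\eta\sum_js_j\nu_j\ge|y-q^*|^2+\eta^2\sigma\sum_{j\notin S}\nu_j.$$

Pairing the first $n$ coordinates of $y-q^*$ with $\hat\ell_i$, and using $\|\ell_i\|\le K$, we get

$$|\nu_i-\nu_i^*|\le K\Big(\Delta^{1/2}+\frac{\Delta}{\eta^2\sigma}\Big),\qquad i\in S.$$

By (3) and (15), $\nu_i^*\ge1/(2K^2)$. Hence $\nu_i>0$ for every $i\in S$ once $\Delta\le\Delta_0:=\eta^2\sigma/(25K^6)$. An iterate with this property uses all the $a_i$, $i\in S$. It uses no other generator, since otherwise its generators would span $\mathbb R^{n+1}$ and it would equal $q$. It is therefore $q^*$, and the algorithm stops.

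Finally we bound the progress of a pass from $y$ to $y'$, following the analysis of Wolfe's method in [6]. Since $\langle q-y,y\rangle=0$ and $\sum\nu_i^*\le3/2$, the chosen generator $a$ satisfies

$$\Delta\le2\langle q-y,\,q^*-y\rangle=2\sum_{i\in S}\nu_i^*\langle q-y,a_i\rangle\le3\langle q-y,a\rangle.$$

This generator survives the pass, for otherwise $y'$ would lie in the old span and could not be nearer to $q$. Hence $\langle q-y',a\rangle=0$, and

$$\Delta\le3\langle y'-y,a\rangle\le3\sqrt{N+1}\,|y'-y|.$$

The path from $y$ to $y'$ has at most $n+1$ segments. Each lies in a subspace and is directed toward the projection of $q$ on that subspace, without passing it. Each segment therefore reduces the squared distance to $q$ by at least the square of its own length. By the Cauchy–Schwarz inequality, the pass reduces $\Delta$ by at least

$$\frac{|y'-y|^2}{n+1}\ge\frac{\Delta^2}{C_0},\qquad C_0=9(n+1)(N+1).$$

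So $1/\Delta$ increases by at least $1/C_0$ in each pass, until $\Delta$ vanishes. The algorithm stops within $1+C_0/\Delta_0$ passes, and this number is at most a fixed power of $k/\delta$. Its final generators are the $a_i$, $i\in S$. ∎

The exact weights are then obtained from the single $n\times n$ system $\sum_{i\in S}\lambda_ie(x_i)=M$. The inverse of its matrix has rows $\hat\ell_i$, and $\sum|\hat\ell_i|^2\le K^2$ by (3). The condition number of this system is therefore at most $K\sqrt{nN}$, a fixed power of $k/\delta$.
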